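\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\renewcommand{\theexample}{1(\alph{example})}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Max-Min Diversification with Submodular Utility:\\ Star Exchanges, Drift Bounds, and a Ratio Above One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study max-min diversification with monotone submodular utility (MDMS): choose at most $k$ points of a metric space to maximize their utility plus a multiple of their minimum pairwise distance. The problem models the selection of training data that are valuable and free of near-duplicates. Fahrbach et al.\ gave a $1/2$-approximation and proved that a ratio of $0.5584$ is NP-hard, leaving open whether any polynomial-time algorithm exceeds $1/2$. We show that one does. Our randomized algorithm has ratio $14/27>0.518$ for every metric and every monotone submodular utility given by a value oracle. It passes a factor-two gap in the natural fractional relaxation by running a random exchange process that inserts several points at once. For assignment utilities, which include class-balancing objectives, the same framework gives ratio $2/3-\varepsilon$, and this is optimal unless $\mathrm{P}=\mathrm{NP}$. For general utilities, the exact threshold between $14/27$ and $0.5584$ remains open.
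\end{abstract}

\noindent\textbf{ACM CCS:} Theory of computation---Machine learning theory; Submodular optimization and polymatroids.

\section{Introduction}

In max-min diversification with submodular utility, a set of points is rewarded in two ways. A monotone submodular function measures how useful the set is, and the distance between its two closest points measures how well it avoids redundancy. The task is to maximize a weighted sum of the two terms under a cardinality budget.

The motivating application is data selection for model training. The points are embeddings of examples, the utility expresses coverage, uncertainty, or class balance, and the distance term discourages near-duplicates. Fahrbach, Ramalingam, Zadimoghaddam, Ahmadian, Citovsky, and DeSalvo introduced the problem for this purpose \cite{gist}. Their algorithm GIST guesses a distance threshold, declares closer pairs to be in conflict, and greedily builds a conflict-free set. It achieves ratio $1/2-\varepsilon$ for submodular utilities and $2/3-\varepsilon$ for linear ones. They proved that $2/3$ is optimal in the linear case, but their hardness bound in the submodular case is only $0.5584$. We know of no later improvement on either side.

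This paper shows that $1/2$ is not the approximation threshold. Theorem~\ref{thm:main} gives ratio $14/27$ for all monotone submodular utilities. It follows from a bicriteria guarantee: we find a set with at least half the minimum distance and at least $7/13$ of the utility of any feasible set with a prescribed minimum distance. Theorem~\ref{thm:assignment} determines the threshold for assignment utilities, raising the guarantee for that class from $1/2$ to the optimal $2/3-\varepsilon$. These are results about approximability. The running times are polynomials of very large degree, and we do not propose the algorithms as practical replacements for GIST.

The difficulty is that being a near-duplicate is not a transitive relation. If it were, the conflict-free sets within the budget would form a matroid. One could then recover a $1-1/e$ fraction of the utility \cite{ccpv}, which would match the hardness bound. The matroid algorithms profit from holding several points of overlapping utility, because these points can be displaced independently. Without transitivity, one incoming point may displace all of them together. We compensate for this correlation in advance: a point that is inserted also removes a sample of the points that would tend to be displaced with it. Most of these extra removals cost nothing, because we synchronize them with other insertions that need the same removals.

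Several ingredients come from earlier work. The reduction to a conflict graph is that of \cite{gist}. Scoring a set by the utility of a random subset is the idea behind non-oblivious local search for matroids \cite{fw,bf}, and exchanges driven by Poisson clocks were used for matroids in \cite{gkss}. Our refresh process, read backward in time, is a form of the random-order rounding of the ball relaxation in \cite{ammm}. Exchanges of several elements are standard in set packing \cite{hs,berman}, and charging removals to ordered marginal values appears in \cite{ward}. The new components are the compensation argument and the exchange rates that pay for it (Lemma~\ref{lem:star}).

\begin{table}[t]
\centering
\caption{Guarantees for MDMS and neighboring selection problems.}
\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.22\textwidth}>{\raggedright\arraybackslash}p{0.34\textwidth}>{\raggedright\arraybackslash}p{0.36\textwidth}@{}}
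\toprule
Approach & Setting & Guarantee\\
\midrule
Greedy thresholding \cite{gist} & MDMS & $1/2-\varepsilon$ in general; $2/3-\varepsilon$ for linear utilities.\\
\midrule
Hardness \cite{gist} & MDMS & $0.5584$ in general; $2/3+\varepsilon$ for linear utilities.\\
\midrule
Matroid algorithms \cite{ccpv,fw,bf} & Submodular utility with transitive conflicts & $1-1/e-\varepsilon$ of the utility.\\
\midrule
Fair diversification \cite{ammm,mtw,mns,ansari} & Minimum distance under group quotas & Approximate the distance; there is no utility term.\\
\midrule
Balanced exchanges (this work) & MDMS & $14/27$ in general; $2/3-\varepsilon$ for assignment utilities.\\
\bottomrule
\end{tabular}
\label{tab:compare}
\end{table}

Table~\ref{tab:compare} places the results in context. Proposition~\ref{prop:barrier} explains why the existing tools stop at $1/2$: an analysis that treats the optimum only as a fractional packing cannot recover more than half of its utility.

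\section{Problem Formulation and Preliminaries}

Let $(V,\dist)$ be a metric space with $n\ge2$ points. Let $g:2^V\to\mathbb{R}_{\ge0}$ be given by a value oracle, and write $g(v\mid S):=g(S\cup\{v\})-g(S)$. We assume that $g$ is monotone and submodular, that is, $g(v\mid S)$ is nonnegative and nonincreasing in $S$. Numerical inputs and oracle values are rationals of polynomial length.

\begin{definition}[MDMS \cite{gist}]
Given an integer $1\le k\le n$ and $\lambda\ge0$, maximize
\[
f(S):=g(S)+\lambda\dv(S)\qquad\text{subject to } |S|\le k.
\]
Here $\dv(S)$ is the minimum distance between distinct points of $S$ if $|S|\ge2$, and the diameter of $V$ otherwise.
\end{definition}

Most of the argument takes place in a graph $G$ on $V$. Write $N[v]$ for the closed neighborhood of $v$, and $N[I]:=\bigcup_{v\in I}N[v]$.

\begin{definition}[Stable sets, packings, and loads]
A set is \emph{stable} if it contains no edge. The \emph{load} of a set $A$ at a vertex $v$ is
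\[
d_v(A):=|A\cap N[v]|.
\]
A \emph{packing} is a set whose loads are all at most one. Equivalently, its members have pairwise disjoint closed neighborhoods.
\end{definition}

Every packing is stable. With $x(U):=\sum_{v\in U}x_v$, the indicator vector of a packing of size at most $k$ belongs to
\begin{equation}
P:=\bigl\{x\in\mathbb{R}_{\ge0}^V:\ x(V)\le k,\ \ x(N[v])\le1\ \ \forall v\in V\bigr\}.
\end{equation}

\begin{definition}[$\beta$-selector]
A \emph{$\beta$-selector} is a randomized polynomial-time algorithm that, given $G$, $g$, and $k$, returns a stable set $S$ with $|S|\le k$ such that, with probability at least $1-2^{-n}$,
\[
g(S)\ge\beta\max\{g(O): O\text{ is a packing},\ |O|\le k\}.
\]
\end{definition}

\begin{example}[Running example: one missing edge]
\label{ex:family}
Take the complete bipartite graph with sides $\{s_1,\dots,s_m\}$ and $\{s'_1,\dots,s'_m\}$, where $m\ge2$, and remove the edge $s_1s'_1$. Let $k=2$, and let $g(S)$ count the sides that $S$ meets. The set $\{s_1,s'_1\}$ is a packing of utility $2$. A greedy algorithm that starts with $s_2$ blocks the whole second side and ends with utility $1$. Inserting one vertex into $\{s_2\}$ and removing its neighbors never increases the utility.
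\end{example}

\section{Reductions and a Fractional Barrier}

This section reduces MDMS to sampling a stable set of large expected utility. It then identifies the obstacle that such a sampler must overcome. The first step is the threshold argument of \cite{gist}, stated for a general selector.

\begin{proposition}[Threshold reduction]
\label{prop:reduction}
For $1/2\le\beta\le1$, a $\beta$-selector yields a polynomial-time algorithm for MDMS that has ratio $2\beta/(1+2\beta)$ with probability at least $1-2^{-n}$.
\end{proposition}

\begin{proof}
For each pairwise distance $\delta$, run the selector on the graph $G_\delta$ that joins distinct points at distance less than $\delta/2$. Return the best of the resulting sets and one arbitrary singleton.

Let $S^\star$ be optimal and consider $\delta=\dv(S^\star)$. By the triangle inequality, $S^\star$ is a packing of $G_\delta$. Every stable set of $G_\delta$ has diversity at least $\delta/2$. If this run succeeds, its output therefore has value at least $\beta g(S^\star)+\lambda\delta/2$. The singleton has value at least $\lambda\delta$. Averaging these two bounds with weights $2/(1+2\beta)$ and $(2\beta-1)/(1+2\beta)$ gives $2\beta f(S^\star)/(1+2\beta)$.
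\end{proof}

From now on, fix $G$ and $k$. Subtracting $g(\emptyset)$ only makes the selector's task harder, and the task is trivial if $g$ is constant. After rescaling, we may thus assume that $g(\emptyset)=0$ and $\max_v g(\{v\})=1$. All marginal values then lie in $[0,1]$, and $g\le n$. Fix a packing $O$ of size at most $k$ with maximum utility, and put
\[
\omega:=g(O)\ge1.
\]
The set $O$ is used only in the analysis. We write $t_+:=\max\{t,0\}$.

The next reduction allows the budget to be exceeded slightly. To \emph{trim} a set $S$ with $|S|>k$, order it arbitrarily and keep the $k$ elements $a$ with the largest increments $g(a\mid S_{<a})$, where $S_{<a}$ is the set of predecessors of $a$. Smaller sets are left unchanged.

\begin{lemma}[Trimming]
\label{lem:trim}
Let $0<2\varepsilon\le\gamma\le1$. Suppose that a random stable set $S$ satisfies
\[
\E g(S)\ge\gamma\omega,\qquad \E(|S|-k)_+\le\varepsilon k.
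\]
Then its trimmed version $S'$ has $g(S')\ge(\gamma-2\varepsilon)\omega$ with probability at least $\varepsilon/n$.
\end{lemma}

\begin{proof}
By submodularity, $g(S')$ is at least the sum of the retained increments. Hence
\[
g(S)\le g(S')+g(S')\,\frac{(|S|-k)_+}{k}.
\]
Let $p$ be the probability in the statement. When $g(S')<(\gamma-2\varepsilon)\omega$, the right side is at most $(\gamma-2\varepsilon)\omega+\omega(|S|-k)_+/k$. Otherwise we use $g(S)\le n\omega$. Taking expectations gives $\gamma\le\gamma-2\varepsilon+\varepsilon+np$.
\end{proof}

Independent repetition therefore turns an efficient sampler into a $(\gamma-2\varepsilon)$-selector.

The usual analyses of greedy and continuous greedy algorithms use two facts about the vector $x=\one_O$:
\begin{equation}
\label{eq:fractional}
x\in P,\qquad g(A)+\sum_v x_v\,g(v\mid A)\ge\omega\quad\forall A\subseteq V.
\end{equation}
These facts alone cannot give $\beta>1/2$.

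\begin{proposition}[Fractional barrier]
\label{prop:barrier}
For every $m\ge1$, there is an instance in which every stable set has utility at most $1$, but some $x$ satisfies \eqref{eq:fractional} with $2m/(m+1)$ in place of $\omega$.
\end{proposition}

\begin{proof}
Use the complete bipartite graph $K_{m,m}$ with the utility and budget of Example~\ref{ex:family}. Every stable set lies within one side. The vector $x\equiv1/(m+1)$ belongs to $P$. On the left of the inequality in \eqref{eq:fractional}, a side of the graph contributes $1$ if $A$ meets it and $m/(m+1)$ otherwise.
\end{proof}

We must therefore use the fact that several vertices of $O$ can be inserted together.

\section{Bounds for Balanced Exchange Processes}

\subsection{Loads and Cardinality}

Our samplers are continuous-time Markov chains on stable sets. Two linear conditions on the rates keep the loads and the cardinality under control, however the rates are otherwise chosen.

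\begin{definition}[Moves and balanced rates]
A \emph{move} at a stable set $A$ is a pair $(D,I)\ne(\emptyset,\emptyset)$ such that $I$ is a packing and $A\cap N[I]\subseteq D\subseteq A$. It replaces $A$ by the stable set $(A\setminus D)\cup I$. It is \emph{$\Lambda$-bounded} if $|D|,|I|\le\Lambda$. Rates $\mu(D,I)\ge0$ on the moves at $A$ are \emph{balanced} if
\begin{equation}
\label{eq:balanced}
\sum_{(D,I):\,a\in D}\mu(D,I)=1\quad\forall a\in A,
\qquad
\sum_{(D,I)}\mu(D,I)\,\one_I\in P.
\end{equation}
The \emph{drift} of a set function $h$ under these rates is
\[
\Lc_\mu h(A):=\sum_{(D,I)}\mu(D,I)\bigl[h((A\setminus D)\cup I)-h(A)\bigr].
\]
\end{definition}

Balanced rates sum to at most $|A|+k\le2n$. They always exist, since one may give rate one to each deletion $(\{a\},\emptyset)$. For constant $\Lambda$, maximizing $\Lc_\mu h(A)$ over balanced rates on $\Lambda$-bounded moves is a linear program of polynomial size.

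A \emph{balanced process} is a Markov chain $(A_t)$ with $A_0=\emptyset$ whose rates are balanced at every state and piecewise constant in time. Away from the times at which the rates change, $\frac{d}{dt}\E h(A_t)=\E\,\Lc_\mu h(A_t)$. We repeatedly use the following comparison, valid for $b>0$ and also with both inequalities reversed:
\begin{equation}
\label{eq:comparison}
\psi(0)=0,\quad\psi'\le a-b\psi
\qquad\Longrightarrow\qquad
\psi(t)\le\frac ab\bigl(1-e^{-bt}\bigr).
\end{equation}

\begin{lemma}[Load bounds]
\label{lem:load}
In a balanced process, for every time $t$, vertex $v$, and integer $j\ge0$,
\[
\E|A_t|\le k,\qquad \E\bigl(d_v(A_t)-j\bigr)_+\le2^{-j},\qquad \E\, d_v(A_t)^2\le3.
\]
\end{lemma}

\begin{proof}
The drift of $|A|$ is at most $k-|A|$, which gives the first bound.

Write $d=d_v(A)$ and $h_j=(d-j)_+$. A move deletes some number $\ell\le d$ of vertices of $N[v]$ and inserts $i\in\{0,1\}$ of them. For $d>0$, convexity gives
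\[
(d-\ell+i-j)_+\le(d-\ell-j)_++i\,\one[d\ge j]\le\Bigl(1-\frac{\ell}{d}\Bigr)h_j+i\,\one[d\ge j].
\]
By \eqref{eq:balanced}, the rate-weighted sum of $\ell$ is $d$ and that of $i$ is at most one. The drift of $h_j$ is therefore at most $\one[d\ge j]-h_j$, and this also holds when $d=0$. For $j=0$ the bound is $1-h_0$. For $j\ge1$ it equals $h_{j-1}-2h_j$. Induction using \eqref{eq:comparison} gives $\E h_j\le2^{-j}$. The last bound follows from $d^2=h_0+2\sum_{j\ge1}h_j$.
\end{proof}

\begin{lemma}[Cardinality bound]
\label{lem:size}
Suppose that a balanced process satisfies, at all times,
\begin{equation}
\label{eq:jumps}
\E\sum_{(D,I)}\mu(D,I)\bigl(|D|^2+|I|^2\bigr)\le2\Lambda k.
\end{equation}
Then $\E(|A_t|-k)_+\le\sqrt{\Lambda k}$ for all $t$. Condition \eqref{eq:jumps} holds at any time when only $\Lambda$-bounded moves are used.
\end{lemma}

\begin{proof}
Let $Q(A):=(|A|-k)_+^2$. A move with $\Delta=|I|-|D|$ increases $Q$ by at most $2(|A|-k)_+\Delta+\Delta^2$. The rate-weighted sum of $\Delta$ is at most $k-|A|$, and $\Delta^2\le|D|^2+|I|^2$. Thus
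\[
\frac{d}{dt}\E Q(A_t)\le2\Lambda k-2\,\E Q(A_t),
\]
so $\E Q(A_t)\le\Lambda k$. Jensen's inequality gives the first claim. For $\Lambda$-bounded moves, the sum in \eqref{eq:jumps} is at most $\Lambda(|A_t|+k)$, and Lemma~\ref{lem:load} applies.
\end{proof}

\subsection{The Refresh Process}

Throughout the rest of the paper, set
\[
\tau:=0.3,\qquad z:=e^{-\tau}\in(0.7408,\,0.7409).
\]

\begin{definition}[Refresh process and survival utility]
Fix $x\in P$. Each vertex $v$ has an \emph{insertion clock} of rate $x_v$ with \emph{footprint} $N[v]$, and a \emph{private clock} of rate $1-x(N[v])$ with footprint $\{v\}$. All clocks are independent Poisson processes on $[0,\tau]$.

The \emph{refresh process} $(B_t)_{0\le t\le\tau}$ starts at a stable set $B_0$ that is independent of the clocks. When a clock rings, its footprint is deleted from the current set. If it is the insertion clock of $v$, then $v$ is added afterwards.

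Let $K$ be the union of the footprints of all clocks that ring. The \emph{survival utility} is
\begin{equation}
\Psi_x(A):=\E\,g(A\setminus K).
\end{equation}
\end{definition}

The clocks whose footprints contain a given vertex have total rate exactly one. Hence the refresh rates are balanced, and every vertex avoids $K$ with probability $z$. The function $\Psi_x$ is monotone and submodular, and it vanishes at $\emptyset$.

For the next bound, let $\sigma\in[0,\tau]$ be an independent random time with density $e^{t-\tau}/(1-z)$. Define $w\in[0,1]^V$ by
\begin{equation}
\label{eq:w}
w_v:=g(v\mid B_\sigma).
\end{equation}

\begin{lemma}[Value of a refresh]
\label{lem:refresh}
\[
\E\bigl[g(B_\tau)+(1-z)g(B_\sigma)\bigr]\ \ge\ \E\,\Psi_x(B_0)+(1-z)\bigl(\omega-\E\langle\one_O-x,w\rangle\bigr).
\]
\end{lemma}

\begin{proof}
The set $B_\tau$ consists of $B_0\setminus K$ and the inserted vertices that avoid all later footprints. Add the latter to $B_0\setminus K$ in chronological order. When a vertex $v$ inserted at time $t$ is added, everything already present belongs to $B_{t-}$. Its increment is therefore at least $g(v\mid B_{t-})$. It avoids all later footprints with probability $e^{t-\tau}$, independently of the past. Consequently,
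\[
\E g(B_\tau)\ge\E\,\Psi_x(B_0)+\int_0^\tau e^{t-\tau}\sum_v x_v\,\E g(v\mid B_t)\,dt
=\E\,\Psi_x(B_0)+(1-z)\,\E\langle x,w\rangle.
\]
Finally, $\langle\one_O,w\rangle\ge\omega-g(B_\sigma)$ by monotonicity and submodularity.
\end{proof}

We will control the inner-product term by learning $x$. The lemma then beats $1/2$ as soon as $\E\,\Psi_x(B_0)>z\omega/2$. Since $\Psi_x(O)$ can be as small as $z\omega$, a $1/2$-selector applied to $\Psi_x$ does not suffice. The next section obtains nearly $z\omega/(1+z)$.

\section{Star Exchanges and the Two-Phase Algorithm}

Conditioned on the survival of a vertex $o$, no clock whose footprint contains $o$ has rung. This makes nearby vertices more likely to survive, and their presence can cancel the marginal value of $o$.

\begin{example}[Running example: correlated survival]
\label{ex:correlated}
In Example~\ref{ex:family}, take $x\equiv1/(m+1)$ and $A=\{s_2\}$. Adding $s_1$ increases $\Psi_x$ by
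\[
\Pr(s_1\notin K,\ s_2\in K)\le\frac{2\tau}{m+1}.
\]
If vertices survived independently, the increase would be $z(1-z)$.
\end{example}

To undo the conditioning, we resample the clocks whose footprints contain $o$ and delete what they hit when $o$ is inserted. We call this extra set the \emph{request} of $o$. A requested vertex is adjacent to at most one vertex $p\in O$, and inserting $p$ would delete it anyway. Inserting $o$ and $p$ in the same move pays for that deletion only once.

For the next lemma, fix $x\in P$ and an integer $r\ge6$. Order $O$ arbitrarily and put $u_o:=g(o\mid O_{<o})$, so that $\sum_{o\in O}u_o=\omega$. For a stable set $A$, define
\begin{equation}
\label{eq:theta}
\theta_o(A):=0.06\,\bigl(d_o(A)-2\bigr)_++\frac1r\Bigl(d_o(A)+\sum_{v\in N[o]}x_v\,d_v(A)\Bigr).
\end{equation}

\begin{lemma}[Star exchanges]
\label{lem:star}
At every stable set $A$, there are balanced rates $\mu$ on $7r$-bounded moves such that
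\[
\Lc_\mu\Psi_x(A)\ \ge\ z\omega-(1+z)\Psi_x(A)-z\sum_{o\in O}u_o\,\theta_o(A).
\]
\end{lemma}

\begin{proof}
Write $\Psi=\Psi_x$, $d_v=d_v(A)$, and $A_o=A\cap N[o]$. The sets $A_o$, $o\in O$, are pairwise disjoint because $O$ is a packing.

\emph{Step 1: requests.}
Split the clocks according to whether their footprints contain $o$. Let $K_o$ be the union of the footprints of the ringing clocks of the first kind, and let $K^o$ be the corresponding union for the second kind. Then $K=K_o\cup K^o$, and the two sets are independent. Moreover, $o\notin K$ if and only if $K_o=\emptyset$, which has probability $z$.

Let $\pi_o$ be the law of the request $Y_o:=(A\cap K_o)\setminus A_o$. A vertex $a$ belongs to $Y_o$ only if the insertion clock of some vertex of $N[o]\cap N[a]$ rings. Hence $\Pr(a\in Y_o)\le\tau\,x(N[o]\cap N[a])$. Since the sets $N[o]$ are disjoint,
\begin{equation}
\label{eq:requests}
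\pi_o(\emptyset)\ge z,\qquad
\sum_{o\in O}\Pr(a\in Y_o)\le\tau\quad\forall a\in A,\qquad
\E|Y_o|\le\sum_{v\in N[o]}x_vd_v.
\end{equation}

\emph{Step 2: adjustment for large loads.}
Set
\[
q_o:=\begin{cases}
1,&d_o\le2,\\
z/(\tau d_o),&3\le d_o\le6,\\
0,&d_o\ge7,
\end{cases}
\qquad c_o:=\tau(1-q_o).
\]
Then $0\le q_o\le1$ and $q_o\tau d_o\le z$. For $d_o=3,4,5,6$, the value of $c_o$ is below $0.054$, $0.115$, $0.152$, $0.177$, respectively. For $d_o\ge7$ it is $0.3$. Thus $c_o\le0.06(d_o-2)_+$ always, and $c_o<1-z$ whenever $q_o>0$.

Form a measure $\nu_o\le\pi_o$ in two stages. First discard every set $Y$ with $d_o+|Y|>r$. If the remaining mass exceeds $1-c_o$, lower it to $1-c_o$, exhausting the nonempty sets before taking any mass from $\emptyset$. Write $|\nu_o|$ for the total mass. Markov's inequality and \eqref{eq:requests} give
\begin{equation}
\label{eq:mass}
1-\theta_o(A)\le|\nu_o|\le1-c_o.
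\end{equation}
If $q_o>0$, then $d_o\le r$, so $\nu_o(\emptyset)$ is either $\pi_o(\emptyset)$ or $1-c_o$. Both are at least $z$. In every case, therefore,
\begin{equation}
\label{eq:capacity}
\nu_o(\emptyset)\ge q_o\tau d_o.
\end{equation}

\emph{Step 3: the rates.}
Rates are added if the same move arises more than once below.

For each $o\in O$ and each nonempty $Y$, distribute total rate $\nu_o(Y)$ according to the following random \emph{star move} with \emph{center} $o$. Each $p\in O$ with $A_p\cap Y\ne\emptyset$ becomes a \emph{leaf} independently with probability $q_p$. Such a vertex $p$ differs from $o$, since $Y\cap A_o=\emptyset$. The move is
\[
I=\{o\}\cup\{\text{leaves}\},\qquad D=Y\cup\bigcup_{p\in I}A_p.
\]
Let $\ell_p$ be the total rate at which $p$ is a leaf. By \eqref{eq:requests} and \eqref{eq:capacity},
\[
\ell_p\le q_p\sum_{a\in A_p}\sum_{o\in O}\Pr(a\in Y_o)\le q_p\tau d_p\le\nu_p(\emptyset).
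\]
Give the \emph{solo move} $(A_p,\{p\})$ the rate $\nu_p(\emptyset)-\ell_p$.

Each $p\in O$ is now inserted at total rate $|\nu_p|\le1$. The vector of insertion rates is thus at most $\one_O$ and belongs to $P$. A vertex $a\in A_p$ is deleted at rate at most $1-c_p$ by moves that insert $p$. Any other move that deletes $a$ has $a\in Y$ and did not choose $p$ as a leaf. These moves have total rate at most $\tau(1-q_p)=c_p$. A vertex of $A$ outside all the sets $A_p$ is deleted at rate at most $\tau$. All deletion rates are therefore at most one. Raise them to exactly one using the moves $(\{a\},\emptyset)$. The resulting rates $\mu$ are balanced.

A star move of positive rate has $d_o+|Y|\le r$ and at most $|Y|$ leaves, each of load at most six. A solo move of positive rate has $d_p\le r$. Hence all moves used are $7r$-bounded.

\emph{Step 4: the loss from deletions.}
Order $A$ arbitrarily. Submodularity gives
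\[
\Psi(A)-\Psi(A\setminus D)\le\sum_{a\in D}\Psi(a\mid A_{<a}).
\]
Every $a\in A$ is deleted at rate one, so
\begin{equation}
\label{eq:loss}
\sum_{(D,I)}\mu(D,I)\bigl[\Psi(A)-\Psi(A\setminus D)\bigr]\le\Psi(A).
\end{equation}

\emph{Step 5: the gain from insertions.}
For a fixed set $X\subseteq A$, define
\[
\phi_o(X):=\E\,g\bigl(o\bigm|(A\setminus(X\cup K^o))\cup O_{<o}\bigr).
\]
This function is nondecreasing in $X$ and takes values in $[0,u_o]$. Fix a move $(D,I)$ with $I\subseteq O$. Add the vertices of $I\setminus K$ to $A\setminus(D\cup K)$ in the order of $O$. On the event $o\notin K$ we have $K=K^o$. This event has probability $z$ and is independent of $K^o$. By submodularity,
\[
\Psi((A\setminus D)\cup I)-\Psi(A\setminus D)\ge z\sum_{o\in I}\phi_o(D).
\]
When $o$ is a center with request $Y$, the set $D$ contains $A_o\cup Y$. When $o$ is a leaf or is inserted alone, $D$ contains $A_o$, and these two cases have combined rate $\nu_o(\emptyset)$. By \eqref{eq:mass}, the rate-weighted gain is at least
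\begin{equation}
\label{eq:gain}
z\sum_{o\in O}\sum_Y\nu_o(Y)\phi_o(A_o\cup Y)
\ \ge\ z\sum_{o\in O}\Bigl[\sum_Y\pi_o(Y)\phi_o(A_o\cup Y)-u_o\theta_o(A)\Bigr].
\end{equation}
Since $A_o\cup Y_o\supseteq A\cap K_o$ and $K_o$ is independent of $K^o$,
\[
\sum_Y\pi_o(Y)\phi_o(A_o\cup Y)\ge\E\,g\bigl(o\bigm|(A\setminus K)\cup O_{<o}\bigr).
\]
The same random set $A\setminus K$ now appears for every $o$. The right sides therefore telescope to
\[
\E\bigl[g((A\setminus K)\cup O)-g(A\setminus K)\bigr]\ge\omega-\Psi(A).
\]
Substituting in \eqref{eq:gain} and subtracting \eqref{eq:loss} proves the lemma.
\end{proof}

\begin{example}[Running example: a star move]
Continue Example~\ref{ex:correlated} with $O=\{s_1,s'_1\}$, and let $m\to\infty$. The request of $s_1$ is $\{s_2\}$ with probability tending to $1-z$. This request makes $s'_1$ a leaf. The resulting move replaces $\{s_2\}$ by $O$ and raises $\Psi_x$ from $z$ to $2z$. The effect of the other moves tends to zero. The drift thus tends to $z(1-z)$, which equals $z\omega-(1+z)\Psi_x(A)$.
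\end{example}

The rates in Lemma~\ref{lem:star} depend on the unknown set $O$. The algorithm instead solves the linear program for the largest drift, in which those rates are feasible. It chooses $x$ by online gradient ascent \cite{zinkevich}. Its parameters are
\[
r:=10^5,\qquad \Lambda:=7r,\qquad M:=64r^2n^5,\qquad R:=r^2n^2,\qquad \eta:=\frac1{rn}.
\]

\begin{algorithm}[Two-Phase Exchange Sampler]
\label{alg:main}
Set $x^1:=0$. For $i=1,\dots,R$, perform the following round with $x=x^i$ and fresh randomness.
\begin{enumerate}[leftmargin=1.8em,itemsep=0.15em]
\item \textbf{Estimate.} Draw independent copies $K_1,\dots,K_M$ of $K$, and define $\widehat\Psi(A):=\frac1M\sum_j g(A\setminus K_j)$.
\item \textbf{Prepare.} Run a chain from $\emptyset$ for time $r$. At each state, use balanced rates on $\Lambda$-bounded moves that maximize the drift of $\widehat\Psi$, breaking ties deterministically. Call the final state $B_0$.
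\item \textbf{Refresh.} Run the refresh process for $x$ from $B_0$. Draw $\sigma$, and record $B_\sigma$, $B_\tau$, and the vector $w^i$ given by \eqref{eq:w}.
\item \textbf{Update.} Let $x^{i+1}$ be the Euclidean projection of $x^i+\eta w^i$ onto $P$.
\end{enumerate}
Choose a round uniformly at random. Output its set $B_\tau$ with probability $1/(2-z)$ and its set $B_\sigma$ otherwise.
\end{algorithm}

\begin{lemma}[Value of the preparation phase]
\label{lem:prepare}
In each round, conditionally on the earlier rounds,
\[
\E\,\Psi_x(B_0)\ge\Bigl(\frac{0.985\,z}{1+z}-\frac3r\Bigr)\omega.
\]
\end{lemma}

\begin{proof}
Let $\xi:=\max_{A\subseteq V}|\widehat\Psi(A)-\Psi_x(A)|$. Each of these $2^n$ estimates averages $M$ independent variables in $[0,n]$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
\[
\E\xi\le n\sqrt{\frac{(n+1)\ln2}{2M}}\le\frac1{8rn}.
\]
Balanced rates sum to at most $2n$, so the drifts of $\widehat\Psi$ and $\Psi_x$ differ by at most $4n\xi$. The rates chosen by the algorithm therefore satisfy the inequality of Lemma~\ref{lem:star} with an additional loss of at most $8n\xi$.

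Given the samples, the preparation chain $(A_t)$ is a balanced process. Lemma~\ref{lem:load} and \eqref{eq:theta} imply
\[
\E\,\theta_o(A_t)\le\frac{0.06}{4}+\frac2r\qquad\forall o\in O.
\]
The weights $u_o$ do not depend on the state, and $\omega\ge1$. After averaging over the samples, $\psi(t):=\E\,\Psi_x(A_t)$ thus satisfies
\[
\psi'(t)\ge\Bigl(0.985\,z-\frac3r\Bigr)\omega-(1+z)\psi(t).
\]
By \eqref{eq:comparison} and $e^{-(1+z)r}\le1/r$,
\[
\psi(r)\ge\Bigl(1-\frac1r\Bigr)\frac{0.985\,z-3/r}{1+z}\,\omega\ge\Bigl(\frac{0.985\,z}{1+z}-\frac3r\Bigr)\omega.\qedhere
\]
\end{proof}

\begin{theorem}[A ratio above one half]
\label{thm:main}
There is a $7/13$-selector for monotone submodular utilities. Consequently, a randomized polynomial-time algorithm for MDMS returns a feasible set $S$ that, with probability at least $1-2^{-n}$, satisfies
\[
f(S)\ge\frac{14}{27}\max_{|S^\star|\le k}f(S^\star).
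\]
\end{theorem}

\begin{proof}
If $k<\Lambda r^2$, enumerate all stable sets of size at most $k$ and return the best. Otherwise let $S$ be the output of Algorithm~\ref{alg:main}. We verify the hypotheses of Lemma~\ref{lem:trim} with $\varepsilon=1/r$.

Projection onto $P$ does not increase the distance to $\one_O$. Hence
\[
\|x^{i+1}-\one_O\|^2\le\|x^i-\one_O\|^2-2\eta\langle\one_O-x^i,w^i\rangle+\eta^2n.
\]
Summing over the rounds gives, for every outcome of the random choices,
\[
\frac1R\sum_{i=1}^R\langle\one_O-x^i,w^i\rangle\le\frac{n}{2\eta R}+\frac{\eta n}{2}=\frac1r.
\]
Average Lemma~\ref{lem:refresh} over the rounds, and apply this bound and Lemma~\ref{lem:prepare}. We obtain
\[
(2-z)\,\E g(S)\ge\Bigl(\frac{0.985\,z}{1+z}+1-z-\frac4r\Bigr)\omega.
\]
Using $0.7408<z<0.7409$, it follows that
\begin{align*}
(2-z)\Bigl(\frac{\E g(S)}{\omega}-\frac7{13}\Bigr)
&\ge\frac{0.985\,z}{1+z}+\frac6{13}(1-z)-\frac7{13}-\frac4r\\
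&\ge0.41916+0.11958-0.53847-0.00004=0.00023.
\end{align*}
In particular, $\E g(S)\ge(7/13+2/r)\,\omega$.

Given $x$ and the samples, the two phases of a round together form one balanced process. The preparation phase satisfies \eqref{eq:jumps} because its moves are $\Lambda$-bounded. In the refresh phase, Lemma~\ref{lem:load} bounds the left side of \eqref{eq:jumps} by
\[
\sum_v x_v\bigl(\E\, d_v(B_t)^2+1\bigr)+\E|B_t|\le5k\le2\Lambda k.
\]
The round and the time at which $S$ is read are independent of the processes. Lemma~\ref{lem:size} therefore gives $\E(|S|-k)_+\le\sqrt{\Lambda k}\le k/r$.

By Lemma~\ref{lem:trim}, the trimmed output has utility at least $7\omega/13$ with probability at least $1/(rn)$. Taking the best of $2rn^2$ independent runs gives a $7/13$-selector, whose running time is checked in Proposition~\ref{prop:time}. Proposition~\ref{prop:reduction} with $\beta=7/13$ gives the ratio $14/27$.
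\end{proof}

\section{An Optimal Special Case and Complexity}

\subsection{Assignment Utilities}

An \emph{assignment utility} is specified by a finite set of slots and a nonnegative weight for each point--slot pair. The value $g(S)$ is the maximum weight of a matching between $S$ and the slots. Such functions are monotone and submodular \cite{lln}. They include nonnegative linear functions and the class-balancing objectives
\[
g(S)=\sum_{v\in S}b_v+\sum_c\varphi_c(|S\cap V_c|).
\]
Here the classes $V_c$ partition $V$, the scores $b_v$ are nonnegative, and each $\varphi_c$ is concave and nondecreasing with $\varphi_c(0)=0$. To represent this function, create a slot $(c,j)$ for each $1\le j\le|V_c|$. Give it weight $b_v+\varphi_c(j)-\varphi_c(j-1)$ for $v\in V_c$ and weight zero otherwise.

For these utilities, a vertex of $O$ needs to displace only the occupant of its slot, in addition to its neighbors. The resulting dependencies are sparse enough to be served almost completely.

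\begin{theorem}[Optimal ratio for assignment utilities]
\label{thm:assignment}
For every fixed $\varepsilon>0$, MDMS with an assignment utility has a randomized polynomial-time algorithm that achieves ratio $2/3-\varepsilon$ with probability at least $1-2^{-n}$.
\end{theorem}

\begin{proof}
Let $r\ge12$ be an integer and put $\Lambda:=(r+1)r^{r+1}$. As before, use enumeration if $k<\Lambda r^2$. Otherwise run a chain from $\emptyset$ for time $r$, using balanced rates on $\Lambda$-bounded moves that maximize the drift of $g$.

Fix an optimal matching for $O$. Let $u_o$ be the weight of the edge at $o$, or zero if there is none, so that $u(O)=\omega$. At a state $A$, define weights $u'_a$ in the same way from an optimal matching for $A$. Let $Y_o\subseteq A$ consist of the vertex that occupies the slot of $o$, if there is one. The sets $Y_o$ are pairwise disjoint and have size at most one.

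Discard every $o$ with $d_o(A)>r$. Among the remaining vertices of $O$, draw an arc from $o$ to $p$ if $Y_o$ meets $N[p]$. This digraph has out-degree at most one and in-degree at most $r$. From each cycle longer than $r$, discard a vertex of minimum weight. The cycles are disjoint, so this removes weight at most $\omega/r$.

Each weak component now flows into a single root or into a cycle of length at most $r$. Define the depth of a vertex as its distance to that root or cycle. Discard the lightest residue class of depths modulo $r$, which again has weight at most $\omega/r$. A remaining component spans at most $r$ consecutive depths and has at most $r$ vertices at its smallest depth. It therefore has at most $r^{r+1}$ vertices.

For each remaining component $I$, give rate one to the $\Lambda$-bounded move $(D_I,I)$, where
\[
D_I:=(A\cap N[I])\cup\bigcup_{o\in I}Y_o.
\]
The sets $D_I$ are disjoint, since an intersection would produce an arc between two components. Delete each other vertex of $A$ on its own at rate one. These rates are balanced.

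After any such move $(D,I)$, the matching edges of $O$ at $I$ and those of $A$ at $A\setminus D$ together form a matching. The utility thus changes by at least $u(I)-u'(D)$. Summing over the moves shows that the maximum drift is at least
\[
\Bigl(1-\frac2r\Bigr)\omega-\sum_{o\in O}u_o\one[d_o(A)>r]-g(A).
\]
Lemma~\ref{lem:load} gives $\Pr(d_o(A_t)>r)\le1/r$. By \eqref{eq:comparison}, the final state has expected utility at least $(1-e^{-r})(1-3/r)\omega\ge(1-4/r)\omega$. Lemmas~\ref{lem:size} and~\ref{lem:trim}, with $2rn^2$ repetitions, yield a $(1-6/r)$-selector. The ratio in Proposition~\ref{prop:reduction} tends to $2/3$ as $r$ grows.
\end{proof}

For every $\varepsilon>0$, approximating MDMS within $2/3+\varepsilon$ is NP-hard even for linear utilities \cite{gist}. The constant in Theorem~\ref{thm:assignment} therefore matches the hardness bound.

\subsection{Complexity}

\begin{proposition}[Polynomial implementation]
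\label{prop:time}
For fixed $r$ and $\Lambda$, the selectors in Theorems~\ref{thm:main} and~\ref{thm:assignment} can be implemented in polynomial time using only a value oracle for $g$.
\end{proposition}

\begin{proof}
The enumeration for small $k$ examines $n^{O(\Lambda r^2)}$ sets. At a visited state, the linear program has $n^{O(\Lambda)}$ variables, and each objective coefficient needs at most $2M$ oracle calls. Projection onto $P$ is a convex quadratic program, which is solvable in polynomial time \cite{ktk}. The projection is piecewise affine with rational coefficients of polynomial length. The common denominator of the entries of $x^i$ therefore gains only polynomially many bits per round.

Every chain has total rate at most $2n$ and runs for constant time. It can be simulated by a Poisson number of discrete steps, with mean $O(n)$, each of which applies $(D,I)$ with probability $\mu(D,I)/(2n)$. Cap the step counts at a sufficiently large polynomial, and sample all discrete distributions to polynomially many bits. This changes the law of one run by at most $1/(2rn)$ in total variation. Each run then succeeds with probability at least $1/(2rn)$, so all $2rn^2$ runs fail with probability at most $e^{-n}$.
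\end{proof}

\section{Conclusion}

Max-min diversification with submodular utility can be approximated strictly better than $1/2$, and for assignment utilities its threshold is $2/3$. Both results come from balanced exchange processes that insert several points at once. Such moves use information about the optimum that the fractional packing relaxation discards.

We have not determined the threshold for general utilities. By Proposition~\ref{prop:reduction}, a $(1-1/e-\varepsilon)$-selector for every $\varepsilon>0$ would match the known hardness bound. Our star moves can pay for the requests of only a short refresh, so reaching that value appears to require a further idea. It is also open whether an algorithm with a practical running time can exceed $1/2$.

\end{document}
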